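# BINARY LAYERS OF PROBABILISTIC NEURAL NETWORKS: OPTIMAL INFORMATION LOSS AND FAULT TOLERANCE

Claude

*Autonomous unpublished manuscript*

**Abstract**

The a posteriori probabilities of the $M$ components of a finite mixture carry all the decision information contained in the input. We ask how much of it survives when they are passed to a layer of $n$ binary threshold neurons, some of which fail. If the outputs are inverted independently with probability $\eta<1/2$, we prove that the minimax information loss equals $\ln[1+M^2/(1+(1-2\eta)^2n)^2]$ up to absolute constant factors. Hence a bounded number of unreliable binary neurons per component gives an arbitrarily small loss, with weights that do not depend on the mixture. If an arbitrary fraction $\beta$ of the outputs may be inverted, the minimax loss is of the order $\ln^+(M/n)+\beta\ln M/\ln(1/\beta)$, up to an additive constant. The largest fraction of arbitrary faults compatible with bounded information loss is therefore of the order $\ln\ln M/\ln M$, however many neurons are used.

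## 1 Introduction

A formal neuron compares a weighted sum with a threshold and emits one bit. A probabilistic neuron emits a real number, determined by the a posteriori probability of one component of a finite mixture. A layer of probabilistic neurons preserves the Shannon information about the components (cf. [18]). It is natural to ask whether this property can be kept when the signals must be binary and the units unreliable.

Grim [8] proved that a logarithmic version of the information preserving transform tolerates bounded inaccuracies, and he used this fact to discretize it. For $M$ equally weighted components and a loss $\epsilon$, his stepwise functions have about $\epsilon^{-1}\ln(M/\epsilon)$ steps each. He pointed out that the method is unsuitable for binary variables. Grim and Pudil [9] then treated neurons whose outputs are nearly binary to begin with. The best bound for general mixtures known to us follows from the companders of Adler, Tang and Polyanskiy [1], which use about $\epsilon^{-1/2}\ln M$ steps per component. Each step can be realized by one formal neuron. In both constructions the number of neurons per component grows with $M$, and inverted outputs are not considered.

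Much is known about the information loss of unrestricted quantizers (cf. [5], [12]), but their cells need not be cut out by few hyperplanes. Hyperplane tessellations with corrupted bits have been studied for the Euclidean error (cf. e.g. [6]), which does not control the information loss uniformly in $M$. For two classes, the recovery of a probability from threshold decisions is the probing method of Langford and Zadrozny [13].

In the present paper we determine the order of the minimax information loss of a binary threshold layer, for all numbers of components and neurons and for two models of faults. For independent faults, about $\epsilon^{-1/2}(1-2\eta)^{-2}$ neurons per component are necessary and sufficient (Theorem 4.3). For arbitrary faults we obtain the order of the loss up to an additive constant, and we find a limit of fault tolerance which no redundancy can overcome (Theorem 6.1). The upper bounds are attained by layers that do not depend on the mixture. The lower bounds hold even for layers optimized for a known mixture.

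Several tools are borrowed. Our cascade of sparse graphs follows the pattern of erasure codes [16] and counter braids [15]. The estimate for one graph adapts the restricted isometry arguments of [4] and [10]. The comparison of inversions with erasures is taken from [17]. Cauchy weights were used for sketching in [11] and, with one-bit outputs, in [14], and uniformly distributed thresholds appear in [6].

The problem is formulated in Sec. 2 and the cascade is constructed in Sec. 3. Independent faults are the subject of Sec. 4 and arbitrary faults of Sec. 5-6.

## 2 Binary layers and information loss

Let $F(\cdot|m)$, $m\in\mathcal M=\{1,\dots,M\}$, $M\ge2$, be arbitrary probability distributions on a space $\mathcal X$, with a priori probabilities $w(m)$. An input $\boldsymbol x$ drawn from their mixture defines the posterior vector

$$p=(w(1|\boldsymbol x),\dots,w(M|\boldsymbol x))\in\mathcal P_M,$$

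where $\mathcal P_M$ is the probability simplex. Conversely, any random vector $p=p(\boldsymbol x)\in\mathcal P_M$ arises in this way, since we may draw $m$ from $p$. Then $w=Ep$.

A *neuron* is a function $\mathbf 1[a\cdot p>t]$ with $a\in R^M$, $t\in R$. Apart from ties, these are exactly the Bayes rules of all two-action decision problems on $\mathcal M$. A *layer* $\mathbf T:\mathcal P_M\to\mathcal Y=\{0,1\}^n$ consists of $n\geq1$ neurons. Its observed output $\boldsymbol y$ is conditionally independent of $m$ given $\boldsymbol x$, and it arises in one of two ways.

- *Independent faults of rate $\eta\in[0,1/2)$.* Each bit of $\mathbf T(p)$ is inverted independently with probability $\eta$. We put $\kappa=(1-2\eta)^2$.
- *Arbitrary faults of rate $\beta\in(0,1/2]$.* Given $\boldsymbol x$, the output may have any distribution concentrated within Hamming distance $\beta n$ of $\mathbf T(p)$.

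Denoting by $D(p\|g)=\sum_m p_m\ln(p_m/g_m)$ the information divergence, we can write the information loss as

$$\Delta=I(\mathcal X,\mathcal M)-I(\mathcal Y,\mathcal M)=\min_g E\,D(p\|g(\boldsymbol y)).\tag{1}$$

The minimum is over all *decoders* $g:\mathcal Y\to\mathcal P_M$ and is attained by $g(\boldsymbol y)=E\{p|\boldsymbol y\}$. Always $\Delta\le\ln M$. If the components are shared by classes $\omega\in\Omega$ as in [8], then $\omega,m,\boldsymbol x,\boldsymbol y$ form a Markov chain. Consequently $\Delta$ also bounds the loss of information about $\Omega$.

We shall repeatedly split $\mathcal M$ into $k$ groups of at most $\ell$ components. Let $P\in\mathcal P_k$ be the vector of group sums of $p$. A neuron acting on $P$ is also a neuron acting on $p$. If $g$ is obtained by spreading $g^*\in\mathcal P_k$ uniformly within the groups, then

$$D(p\|g)\le D(P\|g^*)+\ln\ell.\tag{2}$$

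The letters $c,C$ denote positive absolute constants which may change from line to line, and $\ln^+u=\max\{0,\ln u\}$. For $z\in R^N$ we write $|z|_1=\sum_k|z_k|$, whereas $\|z\|_r=(N^{-1}\sum_k|z_k|^r)^{1/r}$ is normalized. A layer with fewer than $n$ neurons is completed by constant ones.

## 3 Pooling of a posteriori probabilities

A few thresholds suffice to measure a probability of the order $1/M$. Larger probabilities saturate such a measurement, but they are rare, so they can be recovered from a smaller number of pooled sums. These sums form a probability vector again, and the procedure can be repeated.

We fix $K=2^{40}$, $\theta=1/100$ and $q=1+\theta$.

**Lemma 3.1**
For every $N>K$ there is a bipartite multigraph with $N$ left vertices of degree 16 and $\lfloor N/8\rfloor$ right vertices of degree at most 256, in which any $s\le2N/K$ left vertices have at least $14s$ neighbours.

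**Proof.** Attach each edge independently and uniformly to one of $\lfloor N/16\rfloor\ge N/32$ right vertices. A set of size $s$ fails only if at least $2s$ of its $16s$ edges hit a vertex already hit by this set. The probability that some set of size $s$ fails is thus at most

$$(eN/s)^s\,2^{16s}\,(2^9s/N)^{2s}\le(e/32)^s.$$

The sum over $s\ge1$ is less than one, so a suitable graph exists. Now split each right vertex into as few vertices of degree at most 256 as possible. No neighbourhood becomes smaller, and there are at most $N/16+16N/256=N/8$ right vertices. Finally add isolated vertices if necessary. ∎

Put $M_i=\lfloor M/8^i\rfloor$ and let $i^*$ be the first index with $M_{i^*}\le K$. Note that $M/M_i\le2\cdot8^i$ for $i\le i^*$. For $i<i^*$ let $A_i$ be the $M_{i+1}\times M_i$ matrix of edge multiplicities of the above graph, divided by 16. We define

$$p^{(0)}=p,\qquad p^{(i+1)}=A_ip^{(i)}\in\mathcal P_{M_{i+1}},\qquad \bar p^{(i)}_k=\min\{p^{(i)}_k,K/M_i\}.\tag{3}$$

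At the last level there is no saturation, i.e. $\bar p^{(i^*)}=p^{(i^*)}$.

Call a function $\Psi\ge0$ on $[0,\infty)$ *admissible* if $\Psi(0)=0$, $\Psi(u)/u$ is nondecreasing and $\Psi(u)/u^q$ is nonincreasing. For a vector $z$ we write $\Psi[z]=\sum_k\Psi(|z_k|)$.

**Lemma 3.2**
For any admissible $\Psi$, any $p,p'\in\mathcal P_M$ and $0\le j\le i^*$,

$$\Psi[p-p']\le3\sum_{i<j}2^i\,\Psi[\bar p^{(i)}-\bar p'^{(i)}]+2^j\,\Psi[p^{(j)}-p'^{(j)}].\tag{4}$$

**Proof.** If $u=u_1+\dots+u_k$ with $u_l\ge0$, then $\Psi(u_l)\ge(u_l/u)^q\Psi(u)$. Summation gives the first of the inequalities

$$\Psi(u)\le k^\theta\sum_l\Psi(u_l),\qquad 16^{-q}\Psi(u)\le\Psi(u/16)\le\Psi(u)/16,\tag{5}$$

and the others follow from the definition. Let $A=A_i$. By (5) we have $\Psi[Az]\le256^\theta\Psi[z]$ for all $z$.

Suppose that $z$ has at most $2M_i/K$ nonzero coordinates. Order these left vertices by decreasing $|z_k|$, and order their edges accordingly. Give each edge leaving $k$ the weight $\Psi(|z_k|/16)$, and call an edge repeated if an earlier edge has the same right end. The first $s$ vertices have at most $2s$ repeated edges. By partial summation the repeated edges have total weight at most $2\Psi[z/16]$, so the others have total weight at least $14\Psi[z/16]$.

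At a right vertex $b$, the value $|z_k|/16$ of the first edge is at most $|(Az)_b|$ plus the values of at most 255 repeated edges. Using (5) and summing over $b$, we obtain

$$14\,\Psi[z/16]\le256^\theta\,(\Psi[Az]+2\Psi[z/16]).$$

Hence $\Psi[Az]\ge(14\cdot256^{-\theta}-2)16^{-q}\Psi[z]\ge\frac23\Psi[z]$.

Now write $p^{(i)}-p'^{(i)}=\bar z+z$ with $\bar z=\bar p^{(i)}-\bar p'^{(i)}$. A probability vector has at most $M_i/K$ coordinates exceeding $K/M_i$, so the last estimate applies to $z$. Therefore

$$\Psi[\bar z+z]\le2^\theta\Psi[\bar z]+\tfrac32\,4^\theta\left(\Psi[A(\bar z+z)]+256^\theta\Psi[\bar z]\right)\le3\Psi[\bar z]+2\Psi[p^{(i+1)}-p'^{(i+1)}].$$

Iteration yields (4). ∎

Denote $v^{(i)}(p)=M_i\bar p^{(i)}/K\in[0,1]^{M_i}$. Choosing $\Psi(u)=u^q$, $j=i^*$ and using $2\cdot8^\theta<3$, we obtain

$$\|Mp-Mp'\|_q\le C\sum_{i\le i^*}3^i\,\|v^{(i)}(p)-v^{(i)}(p')\|_q.\tag{6}$$

The errors are amplified by a factor of at most 3 per level, while the dimension falls by a factor of 8. The higher levels can therefore be measured with the necessary accuracy at a summable cost.

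## 4 Independent faults

Let $v\in[0,1]$ be a continuous nondecreasing function of a weighted sum $a\cdot p$. By a *ladder of length $J$* for $v$ we mean the neurons $\mathbf 1[v>k/J]$, $k=0,\dots,J-1$. Exactly the first $\lceil Jv\rceil$ of them are active.

**Lemma 4.1**
Under independent faults, at most $8J/\kappa$ neurons suffice for an estimate $\hat v$ satisfying $(E|\hat v-v|^r)^{1/r}\le C/J$ for $r=404$ and every $p$.

**Proof.** Repeat each neuron of the ladder an odd number $R\in[6/\kappa,8/\kappa]$ of times. By Hoeffding's inequality each majority is wrong with probability at most $e^{-R\kappa/2}<1/16$. Among the $J+1$ patterns of the ladder, choose one nearest to the vector of majorities, and let $J\hat v$ be its number of ones. An error of $l$ steps in a given direction requires at least half of $l$ specified majorities to be wrong. Its probability is at most $2^l16^{-l/2}=2^{-l}$, and the assertion follows. ∎

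The inequality (6) controls differences of probabilities. The divergence also involves their ratios, which we measure by a flat sigmoid of the logarithm:

$$\varphi(u)=\frac{u^\gamma}{1+u^\gamma},\qquad\gamma=\frac1{202}.$$

The exponents are chosen so that $1/q+2\gamma=1$ and $r=2/\gamma$. We put $d(u\|v)=u\ln(u/v)-u+v$.

**Lemma 4.2**
Let $u,u'\ge0$, $0<h\le1$ and $G=h+(\varphi(u)-\varphi(u'))^2/h$. Then

$$d(u\|u'+h^2)\le C\,G\left[G+|u-u'|(u+u')^\gamma\right].\tag{7}$$

**Proof.** Put $\delta=|\varphi(u)-\varphi(u')|$ and $U=\max\{u,u'\}$. Note that $G\ge\max\{h,2\delta,\delta^2/h\}$.

Let first $U\le2$. On this range $\sqrt u$ is a Lipschitz function of $\varphi(u)$, so $\sigma=|\sqrt u-\sqrt{u'}|\le C\delta$. From $d(u\|v)\le(u-v)^2/v$ and $|u-u'|\le\sigma(2\sqrt{u'}+\sigma)$ we obtain

$$d(u\|u'+h^2)\le16\sigma^2+4\sigma^4/h^2+2h^2\le CG^2.$$

Next let $u,u'\ge1$. On $[1,U]$ the derivative of $\varphi$ with respect to $\ln u$ is at least $\gamma/(4U^\gamma)$. Hence

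$$d(u\|u'+h^2)\le h^2+|u-u'|\,|\ln u-\ln u'|\le G^2+CG\,|u-u'|\,U^\gamma.$$

In the remaining case one of the numbers is below 1 and the other is above 2. Then $\delta\ge c$, $G\ge c/h$ and $|u-u'|\ge U/2$. The left-hand side of (7) is at most $U\ln(U/h^2)+U+1\le CU^{1+\gamma}/h$, which suffices. ∎

**Theorem 4.3**
Let $M\ge2$, $n\ge1$, let the faults be independent of rate $0\le\eta<1/2$, and denote

$$\Lambda=\ln\left[1+\frac{M^2}{(1+\kappa n)^2}\right],\qquad\kappa=(1-2\eta)^2.$$

(i) There is a layer of $n$ neurons with nonnegative weights such that $\Delta\le C\Lambda$ for every mixture of $M$ components.

(ii) There is a mixture of $M$ equally weighted components such that $\Delta\ge c\Lambda$ for every layer of $n$ neurons.

**Proof.** (i) Fix an integer $J\ge1$ and put $h=1/J$. Apply Lemma 4.1 with length $J$ to each $\varphi(Mp_m)$, and with length $4^iJ$ to each coordinate of $v^{(i)}(p)$, $i\le i^*$. The number of neurons is at most

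$$\frac8\kappa\Big(MJ+\sum_i8^{-i}M\,4^iJ\Big)\le\frac{24MJ}{\kappa}.$$

Given the resulting estimates $\hat\varphi$ and $\hat v^{(i)}$, let $p'\in\mathcal P_M$ minimize the discrepancy

$$\|\varphi(Mp')-\hat\varphi\|_r+\sum_{i\le i^*}3^i\,\|v^{(i)}(p')-\hat v^{(i)}\|_r,$$

and let $\zeta$ be the discrepancy of the true vector $p$. Minkowski's inequality gives

$$(E\zeta^r)^{1/r}\le Ch\Big(1+\sum_i(3/4)^i\Big)\le Ch.$$

Put $u=Mp$, $u'=Mp'$. By the triangle inequality and (6),

$$\|\varphi(u)-\varphi(u')\|_r\le2\zeta,\qquad\|u-u'\|_q\le C\zeta.$$

We use the decoder $g_m=(p'_m+h^2/M)/(1+h^2)$. Since $\ln(1+h^2)\le h^2$, we have

$$D(p\|g)\le\frac1M\sum_m d(u_m\|u'_m+h^2).$$

Apply (7) to each term. The vector $G=(G_m)$ satisfies $\|G\|_2\le\|G\|_{1/\gamma}\le h+4\zeta^2/h$, and the coordinates of $u+u'$ have mean 2. Hölder's inequality with the exponents $1/\gamma,q,1/\gamma$ yields

$$D(p\|g)\le C\|G\|_2^2+C\|G\|_{1/\gamma}\|u-u'\|_q\le C(h+\zeta^2/h)^2.$$

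Taking expectation over the faults, we obtain

$$E\,D(p\|g(\boldsymbol y))\le C/J^2\qquad\text{for every }p\in\mathcal P_M.\tag{8}$$

If $\kappa n\ge24M$, we choose $J=\lfloor\kappa n/(24M)\rfloor$ and (i) follows from (1). Otherwise we apply the construction with $J=1$ to $k=\max\{1,\lfloor\kappa n/24\rfloor\}$ groups of size at most $\lceil M/k\rceil$. A single group needs no neurons. By (2), $\Delta\le C+\ln[M/(1+\kappa n)]$. This is at most $C\Lambda$, because $M/(1+\kappa n)\ge1/25$.

(ii) Consider first layers of at most $N\ge0$ faultless neurons, and put $t=M/(N+1)$. We use two mixtures.

In the first one, $\boldsymbol x=(\xi_1,\dots,\xi_{N+1})$ has independent coordinates, uniform on $\mathcal M$, and $m=\xi_l$ for an independent uniform index $l$. Then $H(\mathcal M|\mathcal X)\le\ln(N+1)$. Since $m$ is independent of $l$ and the coordinates are independent,

$$I(\mathcal Y,\mathcal M)\le\frac1{N+1}\sum_lI(\boldsymbol y,\xi_l)\le\frac{H(\mathcal Y)}{N+1}\le\ln2.$$

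Therefore

$$\Delta\ge\ln\frac{M}{2(N+1)}.\tag{9}$$

In the second one, $k=\lfloor M/2\rfloor$ and $\boldsymbol x$ is uniform on $[0,1]^k$. We put $p_{2l-1}=2x_l/M$, $p_{2l}=2(1-x_l)/M$, and $p_M=1/M$ if $M$ is odd. Let $\sigma^2=k^{-1}\sum_lE\,\mathrm{Var}(x_l|\boldsymbol y)$. Pinsker's inequality, applied to each pair, gives $\Delta\ge4k\sigma^2/M$. The neurons are half-spaces in $R^k$, so they produce at most $\sum_{l\le k}\binom Nl\le(e(N+k)/k)^k$ patterns. The Gaussian bound on the conditional differential entropy of $\boldsymbol x$ then shows that

$$k\ln\frac{e(N+k)}k\ge I(\mathcal X,\mathcal Y)\ge-\frac k2\ln(2\pi e\sigma^2).$$

Hence $\Delta\ge cM^2/(M+N)^2$. Using the first mixture for $t\ge4$ and the second one for $t<4$, we always have

$$\Delta\ge c\ln(1+t^2).\tag{10}$$

We pass to faulty neurons as in [17]. Inverting a bit with probability $\eta$ leaves at most the fraction $\kappa$ of its information about any variable that precedes it in a Markov chain (cf. [7]). Erasing it with probability $1-\kappa$ leaves exactly the fraction $\kappa$. Apply this conditionally on all the other outputs, to one neuron after another. We find that $I(\mathcal Y,\mathcal M)$ does not decrease when all inversions are replaced by independent erasures.

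With probability at least $1/2$, at most $N=\lfloor2\kappa n\rfloor$ neurons remain unerased. Thus (10) holds for this $N$ with half the constant. Since $t\ge M/(2+2\kappa n)$, the proof is complete. ∎

**Corollary 4.4**
For $0<\epsilon\le c$, the least number of neurons that guarantees a loss at most $\epsilon$ for all mixtures of $M$ components is

$$\frac{M}{(1-2\eta)^2\sqrt\epsilon}$$

up to absolute constant factors. This holds whether or not the layer may depend on the mixture.

## 5 Sensitivity of threshold neurons

Arbitrary faults can hide any change of $p$ that affects few neurons. The next two lemmas show that a layer can react to the disappearance of a small probability mass $\tau$ with a fraction of about $\tau\ln(1/\tau)$ of its neurons, and that no layer can always do better.

**Lemma 5.1**
There is an absolute integer constant $C_1$ with the following property. Let $0<\beta\le1/2$, $\ell=\lceil\beta^{-1}\ln(1/\beta)\rceil$ and $N\ge C_1k\ell$. Then there is a layer of $N$ neurons on $\mathcal P_k$ such that any $P,P'$ whose outputs differ in at most $2\beta N$ positions satisfy

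$$|P-P'|_1\le C\beta,\qquad D\Big(P\,\Big\|\,\frac{P'+\beta/k}{1+\beta}\Big)\le C\beta\Big[1+\frac{\ln k}{\ln(1/\beta)}\Big].\tag{11}$$

**Proof.** Choose the neurons independently, with independent standard Cauchy weights $a_b$ and with $t$ uniform on $[-6,6]$. Let $\rho$ be the probability that a neuron separates $P$ and $P'$, and let $\rho_N$ be the fraction of the chosen neurons that do so.

Vapnik's inequality (cf. [2]) states that, for a class of events with growth function $\Pi$, the probability that $\rho-\rho_N>\sqrt{\beta\rho}$ for some event of the class is at most $4\Pi(2N)e^{-\beta N/4}$. Our events are symmetric differences of two homogeneous half-spaces in $R^{k+1}$, so $\Pi(2N)\le(2eN/(k+1))^{2(k+1)}$. For large $C_1$ the probability is less than one. Hence there is a layer for which $\rho_N\le2\beta$ always implies $\rho\le4\beta$. It remains to derive (11) from $\rho\le4\beta$.

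Recall that $a\cdot z$ has the Cauchy distribution with scale $|z|_1$, so that $\Pr\{|a\cdot z|>s\}\le2|z|_1/(\pi s)$. We have

$$12\rho\ge E\{|a\cdot(P-P')|;\ |a\cdot P|\le6,\ |a\cdot P'|\le6\}.\tag{12}$$

The event $|a\cdot(P-P')|\ge|P-P'|_1$ has probability at least $1/2$, and the conditions in (12) fail with probability less than $1/4$. Thus $|P-P'|_1\le48\rho\le C\beta$.

Let now $S=\{b:P_b>2P'_b\}$ and $\tau=P(S)-P'(S)$. Then $P'(S)\le\tau\le C\beta$ and $P(S)\le2\tau$. If $S$ is nonempty, put

$$W=\sum_{b\in S}a_b(P_b-P'_b),\qquad W'=\sum_{b\in S}a_bP'_b.$$

With probability at least $1/2$, the sums of $a_bP_b$ and of $a_bP'_b$ over $b\notin S$ both lie in $[-4,4]$. If moreover $|W|,|W'|\le1$, the conditions in (12) hold. The pair $(W,W')$ is symmetric and independent of those two sums. By convexity of the absolute value,

$$24\rho\ge E\{|W|;\ |W|\le1,|W'|\le1\}\ge E\{|W|;\ |W|\le1\}-\Pr\{|W'|>1\}\ge\frac\tau\pi\ln(1+\tau^{-2})-\frac{2\tau}\pi.$$

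Consequently $\tau\ln(1/\tau)\le C\beta$. As $\tau\le C\beta$, also $\tau\ln(1/\beta)\le C\beta$.

The indices outside $S$ contribute at most $2|P-P'|_1$ to $\sum_bP_b\ln[P_b/(P'_b+\beta/k)]$, and those in $S$ contribute at most $2\tau\ln(k/\beta)$. Adding $\ln(1+\beta)\le\beta$, we obtain (11). ∎

For the converse we use a posterior vector with $L\ge2$ blocks of equal mass and geometrically growing size. Let $\boldsymbol x$ consist of independent variables $\xi_{jk},\xi'_{jk}$, uniform on $\mathcal M$, and $U_{jk}$, uniform on $[0,1]$. Denoting by $\delta_m$ the unit vectors, we put

$$p=\frac1L\sum_{j=1}^L2^{-j}\sum_{k=1}^{2^j}\left[U_{jk}\,\delta_{\xi_{jk}}+(1-U_{jk})\,\delta_{\xi'_{jk}}\right].\tag{13}$$

The a priori probabilities are equal by symmetry. Let $p^{[j]}$ be obtained from $p$ by setting $U_{jk}=0$ for all $k$. It does not depend on the variables $\xi_{jk}$ of the $j$-th block.

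**Lemma 5.2**
Every neuron $T$ satisfies

$$\sum_{j=1}^L\Pr\{T(p)\ne T(p^{[j]})\}\le C\ln L.\tag{14}$$

**Proof.** Let $a$ be the weights of $T$. The differences $b_{jk}=a_{\xi_{jk}}-a_{\xi'_{jk}}$ are independent copies of a symmetric variable $b$ with finitely many values. Put

$$Z_j=2^{-j}\sum_kU_{jk}b_{jk},\qquad R_j^2=4^{-j}\sum_kb_{jk}^2,\qquad Q_j^2=\sum_{i\ne j}R_i^2.$$

We use the conventions $0/0=0$ and $u/0=\infty$ for $u>0$.

Condition on all $\xi,\xi'$ and on the variables $U_{jk}$ of the $j$-th block. The neuron changes only if $\sum_{i\ne j}Z_i$ falls into a specified interval of length $|Z_j|$. By Ball's theorem [3], every hyperplane section of the unit cube has volume at most $\sqrt2$, so this sum has density at most $\sqrt2/Q_j$. The probability in (14) is therefore at most $E\min\{1,\sqrt2|Z_j|/Q_j\}$.

Given all the absolute values $|b_{ik}|$, the signs are independent and fair, and $Z_j^2$ has mean $R_j^2/3$. By Jensen's inequality and the independence of $R_j$ and $Q_j$,

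$$\Pr\{T(p)\ne T(p^{[j]})\}\le Ef_j(Q_j),\qquad f_j(u)=E\min\{1,R_j/u\}.\tag{15}$$

For $u\ge0$ write $s=|b|/u$ and

$$V_j(u)=E\min\{2^j,s^2/2^j\},\qquad V(u)=\sum_jV_j(u).$$

The functions $f_j$ and $V$ are finite, continuous and nonincreasing on $[0,\infty)$, and $V$ tends to zero. Adjacent terms $V_j$ differ by a factor of at most 2, so that $\sum_{i\ne j}V_i\ge V/3$. Since $e^{-z}\le1-\frac12\min\{1,z\}$ for $z\ge0$, we have for $u>0$

$$\Pr\{Q_j<u\}\le e\,E\,e^{-Q_j^2/u^2}\le e^{1-V(u)/6}.\tag{16}$$

We claim that

$$\sum_jf_j(u)\le C(1+V(u))\ln L.\tag{17}$$

By continuity we may assume $u>0$. In the sum defining $V$, keep only the first $j\geq1$ with $2^j\ge s$, or $j=L$ if there is none. This gives

$$E\{s^2;\ s\le1\}+E\{\min(s,2^L);\ s>1\}\le2V.\tag{18}$$

Split the terms of $R_j^2$ into three classes according to their size. Using Jensen's inequality for the first two classes and subadditivity for the third, we obtain

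$$f_j(u)\le\sqrt{2^{-j}E\{s^2;\ s\le1\}}+\sqrt{2^{-j}E\{s^2;\ 1<s\le2^j/L\}}+E\{\min(2^j,s);\ s>1,\ 2^j<Ls\}.$$

We sum the three terms over $j$ and use (18) for each.

- The first terms sum to at most $C\sqrt V$.
- For fixed $s$, the sum of $2^{-j}s^2$ over $j\le L$ with $2^j\ge Ls$ is at most $2\min(s,2^L)/L$. By the Cauchy-Schwarz inequality the second terms sum to at most $2\sqrt V$.
- In the third terms, the indices with $2^j\le s$ contribute at most $2\min(s,2^L)$. There are at most $1+\log_2L$ other indices, each contributing at most $\min(s,2^L)$. The sum is at most $CV\ln L$.

This proves (17).

Finally let $u_l$ be the least $u\ge0$ with $V(u)\le l$, for $l=1,2,\dots$. Either $u_l=0$, which holds for all large $l$, or $V(u_l)=l$. In both cases $\Pr\{Q_j<u_l\}\le e^{1-l/6}$ (cf. (16)). By monotonicity,

$$Ef_j(Q_j)\le f_j(u_1)+\sum_{l\ge1}e^{1-l/6}f_j(u_{l+1}).$$

Summing over $j$ and using (15) and (17), we obtain (14). ∎

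## 6 Arbitrary faults

**Theorem 6.1**
Let $M\ge2$, $n\ge1$, $0<\beta\le1/2$, and denote

$$\Gamma=\ln^+\frac Mn+\frac{\beta\ln M}{\ln(1/\beta)}.$$

(i) There is a layer of $n$ neurons such that $\Delta\le C(1+\Gamma)$ for every mixture of $M$ components and all arbitrary faults of rate $\beta$.

(ii) There is a mixture of $M$ equally weighted components such that every layer of $n$ neurons has $\Delta\ge c\,\Gamma-C$ under some faults of rate $\beta$.

**Proof.** (i) We first construct a layer of $C_2M$ neurons, with $C_2$ an absolute integer, and a decoder such that any $\beta M$ or fewer faults leave

$$D(p\|g(\boldsymbol y))\le C\Big[1+\frac{\beta\ln M}{\ln(1/\beta)}\Big]\qquad\text{for every }p\in\mathcal P_M.\tag{19}$$

Let $\ell$ be as in Lemma 5.1. We may assume $\ell\le M$. Otherwise we increase $\beta$ until $\beta^{-1}\ln(1/\beta)=M$, and the right-hand side of (19) stays bounded. Put $j=\min\{i^*,\lceil\log_8\ell\rceil\}$, so that $8^j\le8\ell$ and $M_j\ell\le KM$. The layer has three parts:

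- a ladder of length $4^i$ for each coordinate of $v^{(i)}(p)$, $i<j$, with at most $2M$ neurons in all;
- the layer of Lemma 5.1 with $N=C_1KM$, applied to $p^{(j)}$;
- the layer of Lemma 5.1 with the same $N$, applied to the sums $P$ of $k=\lceil M/\ell\rceil$ groups of size at most $\ell$.

Given $\boldsymbol y$, choose $p'\in\mathcal P_M$ with $\mathbf T(p')$ within distance $\beta M$ of $\boldsymbol y$. Then $\mathbf T(p)$ and $\mathbf T(p')$ differ in at most $2\beta M$ positions. We apply Lemma 3.2 to the admissible function

$$\Psi(u)=u\min\{(Mu)^\theta,\ln\ell\}.$$

If two patterns of a ladder of length $4^i$ differ in $f$ positions, the measured values differ by at most $(f+1)4^{-i}$. Hence for $i<j$

$$|\bar p^{(i)}-\bar p'^{(i)}|_1\le K4^{-i}(1+2\beta M/M_i)\le C(4^{-i}+\beta2^i).$$

The coordinates of this difference are at most $K/M_i$ in absolute value, and there $\Psi(u)\le C8^{i\theta}u$. Further, $|p^{(j)}-p'^{(j)}|_1\le C\beta$ by (11). Thus (4) gives

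$$\Psi[p-p']\le C\sum_{i<j}3^i(4^{-i}+\beta2^i)+C\beta2^j\ln\ell\le C(1+\beta6^j+\beta2^j\ln\ell)\le C.\tag{20}$$

The last step uses $6^j\le(8\ell)^{0.87}$, $2^j\le(8\ell)^{1/3}$ and the definition of $\ell$.

Let $P'$ be the group sums of $p'$ and put $g^*=(P'+\beta/k)/(1+\beta)$. We define $g$ as the average of three distributions: $p'$, the uniform distribution, and $g^*$ spread uniformly within the groups.

If $p_m\le2p'_m$, then $p_m/g_m\le6$. Otherwise $p_m\le2|p_m-p'_m|$. Denoting by $b$ the group of $m$, we have $p_m/g_m\le3\min\{Mp_m,\ell P_b/g_b^*\}$, and therefore

$$p_m\ln\frac{p_m}{3g_m}\le p_m\min\{\ln^+(Mp_m),\ln\ell\}+p_m\ln^+\frac{P_b}{g_b^*}\le C\Psi(|p_m-p'_m|)+p_m\ln^+\frac{P_b}{g^*_b}.$$

Since $\sum_bP_b\ln^+(P_b/g_b^*)\le D(P\|g^*)+1$, summation yields

$$D(p\|g)\le C+C\Psi[p-p']+D(P\|g^*).$$

Now (19) follows from (20) and (11).

For general $n$ put $M'=\min\{M,\lfloor n/C_2\rfloor\}$ and $\beta'=4C_2\beta$. If $M'\le1$ or $\beta'>1/2$, the bound $\Delta\le\ln M$ suffices. Otherwise apply the construction, with the parameter $\beta'$, to $M'$ groups of size at most $\lceil M/M'\rceil$. Repeat each neuron $R=\lfloor n/(C_2M')\rfloor$ times and decode from the majorities. The faults can spoil at most $2\beta n/R\le\beta'M'$ of them. We have $\ln\lceil M/M'\rceil\le C+\ln^+(M/n)$ and $\beta'/\ln(1/\beta')\le C\beta/\ln(1/\beta)$. Hence (i) follows from (19), (2) and (1).

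(ii) By (9), some mixture forces $\Delta\ge\ln^+(M/n)-C$ even without faults. It suffices to find another one for the second term of $\Gamma$, and to use the mixture corresponding to the larger term.

Take (13) with $L=\lceil C_3\beta^{-1}\ln(1/\beta)\rceil$, where the absolute constant $C_3$ is so large that the right-hand side of (14) is at most $\beta L/8$. We shall prove

$$\Delta\ge\frac{\ln M}{16L}-C.\tag{21}$$

This is trivial unless $2^L\le\sqrt M$, which we now assume.

The faults are defined as follows. Choose a block $j$ uniformly at random. Output $\mathbf T(p^{[j]})$ if it lies within distance $\beta n$ of $\mathbf T(p)$, and output $\mathbf T(p)$ otherwise. Let $g$ be any decoder and let $S=\{\xi_{jk}:k\le2^j\}$. Consider three events.

- The output is $\mathbf T(p^{[j]})$. By Lemma 5.2 the expected distance is at most $\beta n/8$, so this has probability at least $7/8$.
- The distribution $g(\mathbf T(p^{[j]}))$ gives $S$ mass at most $8/\sqrt M$. Given $j$, the set $S$ is independent of $p^{[j]}$, so the expected mass is at most $2^L/M\le1/\sqrt M$. The event has probability at least $7/8$.
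- $p(S)\ge1/(2L)$. We have $p(S)\ge L^{-1}2^{-j}\sum_kU_{jk}$, so by symmetry this has probability at least $1/2$.

All three occur with probability at least $1/4$. Reducing both distributions to $S$ and its complement, we then have

$$D(p\|g(\boldsymbol y))\ge p(S)\ln\frac1{g(\boldsymbol y)(S)}-\ln2\ge\frac1{2L}\ln^+\frac{\sqrt M}8-\ln2.$$

As the divergence is always nonnegative, (1) implies (21). ∎

**Corollary 6.2**
Let $M\to\infty$, with $n$ and $\beta$ depending on $M$. Layers of $n$ neurons can keep the information loss bounded, uniformly over all mixtures and all arbitrary faults of rate $\beta$, if and only if

$$M=O(n)\qquad\text{and}\qquad\beta=O\Big(\frac{\ln\ln M}{\ln M}\Big).$$

Indeed, these two conditions say exactly that both terms of $\Gamma$ are bounded.

## 7 Concluding remarks

A probabilistic layer can be made binary with a small information loss by a number of formal neurons proportional to the number of components. No assumption on the form or the overlap of the components is needed. The logarithmic factor of the earlier discretizations disappears because some neurons pool several components. Independent faults cost only the factor $(1-2\eta)^{-2}$, and by Theorem 4.3 this cost cannot be avoided. Arbitrary faults behave differently: any fixed positive rate can destroy a fixed fraction of the $\ln M$ nats of component entropy, whatever the size of the layer.

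Let us mention the limits of the results. The absolute constants are large and we have not tried to optimize them. The decoders serve only to bound the information loss, and we do not claim that they are computationally efficient. The neurons act on the a posteriori probabilities, so the theorems do not concern threshold units applied directly to the input. Finally, Theorem 6.1 contains an additive constant. Lemma 5.1 shows that, with sufficiently many neurons, the loss tends to zero when $\beta=o(\ln\ln M/\ln M)$, but its exact order in this range remains open.
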